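# Exact Worst-Case Overestimation of Trivariate Associations on Superlinear, Subquadratic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quadratic optimized trivariate information coefficient (QOTIC) of Liu et al. maximizes normalized trivariate mutual information over grids with at most $B(n)$ cells. Its population value never exceeds $\mu$, the largest of the three pairwise population maximal information coefficients. We determine exactly how far the sample coefficient can exceed $\mu$ asymptotically. We assume i.i.d. data with continuous marginals and a budget $B(n)=n^{\alpha+o(1)}$ with $n\ll B(n)\ll n^2$. The worst-case ratio is $1$ for $\alpha\le 3/2$, is $1+(\sqrt{\alpha-1}-\sqrt{2-\alpha})^2/\alpha$ for $3/2\le\alpha\le54/29$, and is $6-9/\alpha$ for $\alpha\ge54/29$. If each pair of variables is a mixture of a density and monotone curves, the ratio is $\max\{1,6-9/\alpha\}$, so the threshold moves from $3/2$ to $9/5$. If each pair has a density, the ratio is always $1$. Whenever it is $1$, the exactly maximized coefficient converges almost surely to $\mu$. The extremal examples are explicit and do not depend on $n$.

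**Keywords:** trivariate information coefficient; maximal information coefficient (MIC); overestimation; undersampling; sharp lower bounds

## 1. Introduction

Grid-based measures of association, such as the maximal information coefficient (MIC) [1], need a limit $B(n)$ on the number of cells used for $n$ observations. A larger limit resolves finer relationships, but it also lets the grid fit accidents of the sample.

Liu et al. [2] introduced QOTIC for three variables. Their Theorem 1 states that it converges to its population value when $\omega(1)<B(n)\le O(n^{1-\varepsilon})$, and they name overestimation as a subject for future work. The population value is at most $\mu$, the largest population MIC of the three pairs. Their theorem therefore entails a safeguard: asymptotically, a triple does not score higher than its strongest pair.

For two variables, a superlinear budget destroys any such safeguard, since MIC then tends to $1$ even for independent data. Three variables behave differently. Trivariate mutual information is an alternating sum of seven entropies, and their sampling errors partly cancel. We ask how far the cancellation preserves the safeguard, and by how much it fails afterwards.

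For i.i.d. data with continuous marginals and budgets strictly between the orders $n$ and $n^2$, this paper makes three contributions.

1. It finds the exact worst-case ratio of the sample coefficient to $\mu$ at every exponent. The safeguard lasts up to $n^{3/2}$ for arbitrary distributions, up to $n^{9/5}$ for mixtures of curves and densities, and throughout the range for densities.
2. It constructs matching examples, which need only equipartitions.
3. It approximates plug-in entropy to within an absolute constant, simultaneously for all grids of all sizes. This is the main tool.

Section 2 reviews earlier work. Section 3 proves the general bounds, and Section 4 constructs the examples. Section 5 compares the results with quadratic budgets and other numbers of variables. Section 6 concludes.

## 2. Related Works

The relevant work falls into three groups.

The first concerns MIC. Reshef et al. [1] observed that budgets of order $n^{1+\varepsilon}$ inflate it, because each observation can receive its own bin. We use that device for the easy lower bound in Theorem 1. The population coefficient $\mathrm{MIC}_*$ and its consistency theory appear in [3]. Lazarsfeld and Johnson [4] found an error in the consistency proof and repaired it for exponents below $1/2$. Kinney and Atwal [5] and Chatterjee [6] exhibited other limitations of MIC.

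The second concerns three variables. Trivariate mutual information goes back, up to sign, to McGill [7]. Grid coefficients for three variables were proposed in [8] and in [2], which is the closest work to ours. We know of no published analysis of these coefficients for superlinear budgets. Our proofs do not use the consistency theorems of [2,3].

The third concerns entropy estimation. The bias of plug-in entropy was analysed in [9,10], and the $\log n$ ceiling on measurable information in [11]. Lugosi and Nobel [12] controlled data-dependent partitions by counting their traces on the sample, and Lemma 1 follows their method. Our use of pointwise information quantities comes from information-spectrum theory [13]. The growth of mutual information with grid resolution was used as a dependence measure in [14], and copulas with fractal support were constructed in [15]. One component of our second example is of that kind.

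## 3. Bounds on Overestimation

### 3.1. Trivariate Mutual Information

Logarithms are natural, $t_+=\max\{t,0\}$, and $H_2$ is the binary entropy. Let $P$ be the distribution of $(X,Y,Z)$, and let $P_n$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence from $P$. We assume continuous marginals. After applying their distribution functions, we take them to be uniform on $[0,1]$.

A grid $G$ of size $(x,y,z)$ cuts the axes into $x$, $y$ and $z$ half-open intervals, called bins. For the binned variables,

$$I(X;Y;Z)=H(X)+H(Y)+H(Z)-H(XY)-H(XZ)-H(YZ)+H(XYZ).\tag{1}$$

Write $I(P|_G)$ and $I(P_n|_G)$ for its population and sample values. The expression is symmetric, and

$$I(X;Y;Z)=I(X;Y)-I(X;Y\mid Z)\le I(X;Y).\tag{2}$$

### 3.2. Coefficients, Budgets and Distributions

**Definition 1.** *Sample coefficients* [2]. The score of a grid with $x,y,z\ge2$ is $I(P_n|_G)/\log\min\{x,y,z\}$. The QOTIC value $Q_n$ is the largest score among grids with $xyz\le B(n)$. The trivariate equipartition information coefficient $T_n$ restricts this maximum to sample equipartitions, in which an axis with $k$ bins has $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ observations per bin. Thus $T_n\le Q_n$.

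**Definition 2.** *Strongest pairwise association.* As in [3], $\mathrm{MIC}_*(X,Y)$ is the supremum, over $x$-by-$y$ grids, of the binned population mutual information divided by $\log\min\{x,y\}$. Put

$$\mu=\max\{\mathrm{MIC}_*(X,Y),\ \mathrm{MIC}_*(X,Z),\ \mathrm{MIC}_*(Y,Z)\}.$$

Applying (2) to the two axes with the fewest bins shows that every population score is at most $\mu$.

**Definition 3.** *Intermediate budgets.* A budget is intermediate with exponent $\alpha\in[1,2]$ if

$$B(n)/n\to\infty,\qquad B(n)/n^2\to0,\qquad \log B(n)/\log n\to\alpha.$$

**Definition 4.** *Distribution classes.* A monotone curve is a closed subset of the square that is totally ordered coordinatewise, possibly after reversing one axis.

- $\mathcal A$ contains all distributions with continuous marginals.
- $\mathcal C\subset\mathcal A$ contains those for which each bivariate marginal is the sum of an absolutely continuous measure and a measure carried by countably many monotone curves.
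- $\mathcal D\subset\mathcal C$ contains those for which each bivariate marginal has a density.

The class $\mathcal C$ covers lines, sinusoids, circles, their superpositions, and mixtures of these with noise. Define $\kappa_{\mathcal D}(\alpha)=1$, $\kappa_{\mathcal C}(\alpha)=\max\{1,6-9/\alpha\}$, and

$$\kappa_{\mathcal A}(\alpha)=\begin{cases}1,&1\le\alpha\le3/2,\\[2pt] 1+\dfrac{(\sqrt{\alpha-1}-\sqrt{2-\alpha})^2}{\alpha},&3/2\le\alpha\le54/29,\\[6pt] 6-9/\alpha,&54/29\le\alpha\le2.\end{cases}\tag{3}$$

All three functions are continuous. On $[3/2,2]$, $\kappa_{\mathcal A}$ is the larger of the last two expressions in (3), because comparing them amounts to comparing $2\sqrt{(\alpha-1)(2-\alpha)}$ with $5(2-\alpha)$.

### 3.3. Mathematical Analysis

**Theorem 1.** *Let $B$ be an intermediate budget with exponent $\alpha$, and let $\mathcal K\in\{\mathcal A,\mathcal C,\mathcal D\}$. For every $P\in\mathcal K$, almost surely,*

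$$\mu\le\liminf_{n\to\infty}Q_n\le\limsup_{n\to\infty}Q_n\le\kappa_{\mathcal K}(\alpha)\,\mu.\tag{4}$$

Section 4 shows that none of these constants can be lowered. The proof uses five lemmas. The first two replace sample entropies by population quantities, the third is a pointwise inequality, and the last two average it. Throughout, $L=\log n$.

**Lemma 1.** *For any distribution $P$ on $\mathbb R^3$, the following holds with probability at least $1-n^{-2}$. For every $1\le k\le n$, every grid, and every union $A$ of at most $k$ of its cells,*

$$|P_n(A)-P(A)|\le27(k/n)^{1/4}.\tag{5}$$

*Axes with a single bin are allowed.*

**Proof.** Fix $k$. We count the subsets of $n$ given points that such unions can cut out. Deleting the cuts that bound none of the chosen cells leaves at most $2k$ cuts per axis. These can be placed relative to the points in at most $\binom{n+2k}{2k}^3$ ways. We then choose at most $k$ of at most $n$ occupied cells. The total count is at most

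$$\binom{n+2k}{2k}^4\le(5n/k)^{8k}.$$

The Vapnik–Chervonenkis inequality [16, Theorem 12.5] states that, for a class cutting out at most $S$ subsets of any $n$ points,

$$\Pr\{\sup_A|P_n(A)-P(A)|>\delta\}\le8Se^{-n\delta^2/32}.$$

Take $\delta=19\sqrt{(k/n)\log(5n/k)}$. The right side is at most $8(5n/k)^{-3k}\le8(5n)^{-3}$. Sum over $k\le n$. Finally, $\delta\le27(k/n)^{1/4}$, since $\log(5t)\le2\sqrt t$ for $t\ge1$. □

**Lemma 2.** *On the event of Lemma 1, every grid, with cell probabilities $p_R=P(R)$, satisfies*

$$\Big|H(P_n|_G)-\sum_Rp_R\min\{\log(1/p_R),L\}\Big|\le135.\tag{6}$$

**Proof.** Let $q_R=P_n(R)$. Each positive $q_R$ is at least $1/n$. Hence the two terms in (6) are $L-\sum q_R(\log nq_R)_+$ and $L-\sum p_R(\log np_R)_+$.

For $t\ge1$, put $g_p(t)=\sum_R(p_R-t/n)_+$. Termwise integration gives

$$\sum_Rp_R(\log np_R)_+=g_p(1)+\int_1^\infty g_p(t)\,\frac{dt}{t},$$

and likewise for $q$. Let $A$ be the union of the cells with $p_R>t/n$. There are at most $n/t$ of them, so

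$$g_p(t)-g_q(t)\le P(A)-P_n(A)\le27t^{-1/4}.$$

The same argument applies with $p$ and $q$ exchanged. The difference in (6) is therefore at most $27+27\int_1^\infty t^{-5/4}dt=135$. □

Fix a grid and relabel the axes so that $x\le y\le z$. Put $a=\log x$, $b=\log y$ and $c=\log z$. Draw a point from $P$. For a nonempty set $S$ of axes, let $h_S$ be minus the logarithm of the probability of the point's cell in the projection to $S$. Then $h_S\le h_{S'}$ whenever $S\subset S'$. Define

$$t_S=\min\{h_S,L\},\qquad i_{UV}=h_U+h_V-h_{UV},$$

$$J=t_X+t_Y+t_Z-t_{XY}-t_{XZ}-t_{YZ}+t_{XYZ}.$$

Applying Lemma 2 to the seven projections gives, for all grids at once,

$$|I(P_n|_G)-\mathbb EJ|\le945.\tag{7}$$

We repeatedly use the following consequence of $(\log t)_+\le t$:

$$\mathbb E\,e^{\Lambda}\le1\quad\Longrightarrow\quad\mathbb E\,\Lambda_+\le1.\tag{8}$$

Lemmas 3–5 concern grids with

$$a+b>L,\qquad a+b+c\le\beta L,\qquad\beta\le2.\tag{9}$$

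These conditions force $c<L$ and $\beta>3/2$. Set

$$\theta=\frac ab,\qquad\lambda_1=\frac{a+c-L}{a},\qquad\lambda_2=\frac{a+b-L}{a}.$$

All three numbers lie in $(0,1]$. Also set

$$u=\min\{(i_{XY})_+,a\},\qquad v=\min\{(i_{XZ})_+,a\},\qquad w=\min\{(i_{YZ})_+,b\},$$

$$\Phi=\max\{\min(u,v,w),\ \lambda_1u,\ \lambda_2v,\ \theta\lambda_2w\}.$$

**Lemma 3.** *Under (9), $\mathbb EJ\le\mathbb E\Phi+12$.*

**Proof.** Let $(U,V,W)$ denote any ordering of the axes. Let $\Delta$ be the sum of the positive parts of six quantities: $h_X-a$, $h_Y-b$, $h_Z-c$, and the three expressions $h_{UVW}+h_W-h_{UW}-h_{VW}$. Each satisfies the hypothesis of (8). For the first three, this follows by counting bins. For the others, it follows because $p_{UW}p_{VW}/p_W$ sums to one. Thus $\mathbb E\Delta\le6$.

Since $i_{UV}\le\min(h_U,h_V)$, we have

$$i_{XY}\le u+\Delta,\qquad i_{XZ}\le v+\Delta,\qquad i_{YZ}\le w+\Delta.\tag{10}$$

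We show that $J\le\Phi+2\Delta$ pointwise. Call a pair *saturated* if $h_{UV}>L$.

*No saturated pair.* For every pair,
$$J=i_{UV}+(t_{UVW}+h_W-h_{UW}-h_{VW})\le i_{UV}+\Delta.$$
By (10), $J\le\min(u,v,w)+2\Delta$.

*Only $UV$ is saturated.* Now $t_{UV}=t_{UVW}$, so
$$J=h_U+h_V+h_W-h_{UW}-h_{VW}.$$
Monotonicity of $h$ gives $J\le i_{UW}$ and $J\le i_{VW}$. Since $h_{UV}\le h_{UVW}$, also $J\le i_{UV}+\Delta$. Again $J\le\min(u,v,w)+2\Delta$.

*Only $UV$ is unsaturated.* Here $J=i_{UV}+t_W-L$. Thus $J-2\Delta$ is at most one of
$$u+c-L,\qquad v+b-L,\qquad w+a-L.$$
Since $u,v\le a$ and $w\le b$, these are at most $\lambda_1u$, $\lambda_2v$ and $\theta\lambda_2w$, respectively.

*All pairs are saturated.* Then $J=t_X+t_Y+t_Z-2L\le\Delta$ by (9). □

**Lemma 4.** *Under (9), $\mathbb E\Phi\le\kappa_{\mathcal A}(\beta)\mu a+3$.*

**Proof.** Applying (8) to $-i_{UV}$ gives $\mathbb E(i_{UV})_+\le\mathbb Ei_{UV}+1$. Hence $\mathbb Eu,\mathbb Ev\le\mu a+1$ and $\mathbb Ew\le\mu b+1$.

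Let $\lambda_0=(1-\lambda_1-\lambda_2-\theta\lambda_2)_+$. Then

$$\Phi\le(\lambda_0+\lambda_1)u+\lambda_2v+\theta\lambda_2w,$$

because the coefficients are nonnegative and sum to at least one. Each is also at most one. Since $\theta b=a$,

$$\mathbb E\Phi\le\mu a\max\{\lambda_1+2\lambda_2,\ 1+(1-\theta)\lambda_2\}+3.\tag{11}$$

For the first term, use $2b+c\le\frac32(b+c)\le\frac32(\beta L-a)$ and $a\le\beta L/3$:

$$\lambda_1+2\lambda_2=\frac{3a+2b+c-3L}{a}\le\frac32-\frac{3(2-\beta)L}{2a}\le6-\frac9\beta.\tag{12}$$

For the second, use $L\ge(a+2b)/\beta$:

$$(1-\theta)\lambda_2\le F_\beta(\theta):=\frac1\beta\Big(1-(\beta-1)\theta-\frac{2-\beta}{\theta}\Big)\le\frac{(\sqrt{\beta-1}-\sqrt{2-\beta})^2}{\beta}.\tag{13}$$

The last step is the arithmetic–geometric mean inequality. Substituting (12) and (13) into (11) proves the lemma. □

For $P\in\mathcal C$ and a pair $e$ of axes, let $S_e$ be the union of the curves in Definition 4. Let $\chi_e$ be the indicator that the pair lies in $S_e$, and put $\sigma=\max_e\mathbb E\chi_e$. For $P\in\mathcal D$, take $S_e=\varnothing$, so that $\sigma=0$.

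**Lemma 5.** *If $P\in\mathcal C$, then $\sigma\le\mu$. Moreover, for each $\varepsilon>0$ there is $K=K(P,\varepsilon)$ such that every grid satisfying (9) has*

$$\mathbb E\Phi\le(\kappa_{\mathcal C}(\beta)\sigma+\varepsilon)a+K.$$

**Proof.** Suppose $m$ of the curves of one pair together carry mass $\sigma'$. They meet at most $2mk$ cells of the $k$-by-$k$ grid with equal-length bins. The joint entropy on this grid is therefore at most

$$\log2+\sigma'\log(2mk)+2(1-\sigma')\log k.$$

So the mutual information is at least $\sigma'\log k-\log(4m)$. Letting $k\to\infty$ and then $m\to\infty$ gives $\sigma\le\mu$.

In any grid, the planar set $\{i_e>K\}$ consists of cells whose probability exceeds $e^K$ times their area. Its area is at most $e^{-K}$. By absolute continuity off $S_e$, we can choose $K>0$, independently of the grid, so that the event

$$\{\chi_e=0\text{ and }i_e>K\text{ for some pair }e\}$$

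has probability at most $\varepsilon$. On this event, use $\Phi\le a$. Off it, with $\lambda_0'=(1-\lambda_1-2\lambda_2)_+$,

$$\begin{aligned}\Phi&\le K+a\max\{\chi_{XY}\chi_{XZ}\chi_{YZ},\ \lambda_1\chi_{XY},\ \lambda_2\chi_{XZ},\ \lambda_2\chi_{YZ}\}\\&\le K+a\big[(\lambda_0'+\lambda_1)\chi_{XY}+\lambda_2\chi_{XZ}+\lambda_2\chi_{YZ}\big].\end{aligned}$$

The coefficients in brackets sum to $\max\{1,\lambda_1+2\lambda_2\}$. Take expectations and apply (12). □

**Proof of Theorem 1.** For the lower bound, fix a grid on any pair of axes. Give each observation its own bin on the third axis. This uses $O(n)$ cells, which is eventually within the budget. The conditional term in (2) vanishes, so the score converges almost surely to the normalized mutual information of the fixed pair grid. Taking a sequence of pair grids that approaches the supremum gives $\liminf Q_n\ge\mu$.

For the upper bound, the Borel–Cantelli lemma shows that, almost surely, (5)–(7) hold for all large $n$. Put $\beta=\log B(n)/L$. It tends to $\alpha$ and eventually lies in $[1,2]$. Fix $x_0\ge2$, and consider any permitted grid, labelled so that $x\le y\le z$.

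*Case 1: $x\le x_0$.* Then $xy\le\sqrt{x_0B(n)}=o(n)$. By (5), the binned sample and population distributions of $(X,Y)$ have total variation distance $\delta=o(1)$, uniformly over these grids. Write them as $(1-\delta)\nu+\delta\nu'$ and $(1-\delta)\nu+\delta\nu''$. Conditioning on the mixture label changes mutual information by at most $H_2(\delta)$. The two mutual informations therefore differ by at most $2H_2(\delta)+\delta a$. By (2), the score is at most $\mu+o(1)$.

*Case 2: $x>x_0$ and $xy\le n$.* By (8), $\mathbb E(h_{XY}-L)_+\le1$. Thus (2) and Lemma 2 give

$$I(P_n|_G)\le\mathbb E(t_X+t_Y-t_{XY})+405\le\mu a+406.$$

The score is at most $\mu+406/\log x_0$.

*Case 3: $x>x_0$ and $xy>n$.* Now (9) holds. By (7) and Lemma 3, the score is at most $(\mathbb E\Phi+957)/a$. Lemma 4 bounds this by

$$\kappa_{\mathcal A}(\beta)\mu+960/\log x_0.$$

For $P\in\mathcal C$, Lemma 5 bounds it by

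$$\kappa_{\mathcal C}(\beta)\sigma+\varepsilon+(K+957)/\log x_0,$$

where $\sigma\le\mu$, and $\sigma=0$ if $P\in\mathcal D$.

Let $n\to\infty$, then $x_0\to\infty$, and finally $\varepsilon\to0$. □

## 4. Extremal Relationships

When $\kappa_{\mathcal K}(\alpha)=1$, Theorem 1 already gives $Q_n\to\mu$. The remaining constants are also exact, even without optimizing the positions of the cuts.

**Theorem 2.** *Let $\alpha\in[1,2]$ and $\mathcal K\in\{\mathcal A,\mathcal C\}$ satisfy $\kappa_{\mathcal K}(\alpha)>1$. For every $\varepsilon>0$ there is $P\in\mathcal K$ with $\mu>0$ such that, for every intermediate budget with exponent $\alpha$, almost surely*

$$\liminf_{n\to\infty}Q_n\ge\liminf_{n\to\infty}T_n\ge(\kappa_{\mathcal K}(\alpha)-\varepsilon)\,\mu.$$

Both constructions are mixtures of distributions with uniform marginals. For such mixtures, pairwise mutual information is a relative entropy to a fixed product measure. It is therefore convex in the mixture, and so is $\mathrm{MIC}_*$. The next lemma evaluates the sample scores.

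**Lemma 6.** *Let $P=\sum_j\pi_jP^j$ be a fixed finite mixture of distributions with uniform marginals, with all $\pi_j>0$. Let $G_n$ be deterministic grids with equal-length bins and at most $n^\gamma$ bins per axis, where $\gamma<1$. Let $\widehat G_n$ be a sample equipartition of the same size. If $J^j$ denotes $J$ computed for $P^j$ and $G_n$, then almost surely*

$$I(P_n|_{\widehat G_n})=\sum_j\pi_j\,\mathbb E_{P^j}J^j+O(1).$$

**Proof.** Let $h_S^j$ denote $h_S$ computed for $P^j$. Then $h_S\le h_S^j+\log(1/\pi_j)$, and (8) gives $\mathbb E_{P^j}(h_S^j-h_S)_+\le1$. Truncation at $L$ is 1-Lipschitz, so (7) proves the formula with $G_n$ in place of $\widehat G_n$.

By the Chernoff bound and the Borel–Cantelli lemma, on an axis of $G_n$ with $k$ bins, all bins contain $(1+o(1))n/k$ observations, uniformly and almost surely. As sets of observations, each bin of either grid then meets at most three bins of the other. Replacing $G_n$ by $\widehat G_n$ changes each entropy in (1) by at most $3\log3$. □

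### 4.1. A Mixture of Three Linear Relationships

Choose one of the three pairs of variables uniformly at random. Set both of its variables equal to one uniform random number, and let the third variable be an independent uniform number.

**Lemma 7.** *This distribution belongs to $\mathcal C$ and has $\mu=1/3$. For every intermediate budget with exponent $\alpha$, almost surely*

$$\liminf T_n\ge2-3/\alpha,\qquad Q_n\to\max\{1/3,\ 2-3/\alpha\}.$$

**Proof.** Each pair is uniform on the diagonal with probability $1/3$ and uniform on the square otherwise. Convexity gives $\mu\le1/3$, and Lemma 5 gives $\mu\ge1/3$.

Use $\lfloor B(n)^{1/3}\rfloor$ equal-length bins on each axis, so that $a/L\to\alpha/3$. In each of the three components,

$$J^j=2a-\min\{2a,L\}=(2a-L)_+.$$

Lemma 6 gives the bound on $T_n$. Combining it with both sides of (4) gives the limit of $Q_n$. □

### 4.2. A Relationship with Shared Digits

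Equality in (13) requires axes of different resolutions. We construct a distribution in which $X$ is a function of $Y$ and also of $Z$, while $Y$ and $Z$ share only a prescribed fraction of their information.

Fix integers $r,s\ge2$, and put $N=rs$ and $\theta=\log r/\log N$. Take independent uniform digits $\xi_j\in\{0,\dots,r-1\}$ and $\eta_j,\zeta_j\in\{0,\dots,s-1\}$. Let $P^1$ be the distribution of

$$X=\sum_{j\ge1}\frac{\xi_j}{r^j},\qquad Y=\sum_{j\ge1}\frac{r\eta_j+\xi_j}{N^j},\qquad Z=\sum_{j\ge1}\frac{r\zeta_j+\xi_j}{N^j}.\tag{14}$$

All three marginals are uniform.

**Lemma 8.** *Under $P^1$, $\mathrm{MIC}_*(Y,Z)\le\theta+3/\log s$.*

**Proof.** By symmetry, suppose that $Y$ has the smaller number $k\ge2$ of bins. Write $\bar Y$ for its bin. Since $Y$ and $Z$ are independent given $\xi=(\xi_j)$, it suffices to bound $I(\bar Y;\xi)/\log k$.

Choose $m\ge0$ with $N^m\le k<N^{m+1}$, and divide $[0,1]$ into $sN^m$ equal intervals. The interval containing $Y$ encodes its first $m$ digits and $\eta_{m+1}$. Given $\xi$, each such interval thus has probability at most $s^{-m-1}$. A bin $R$ of length $|R|$ meets at most $|R|sN^m+2$ of them, so

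$$\Pr(Y\in R\mid\xi)\le|R|r^m+2s^{-m-1}.$$

Jensen's inequality gives

$$I(\bar Y;\xi)\le\sum_{|R|>0}|R|\log\Big(r^m+\frac{2s^{-m-1}}{|R|}\Big)\le\log(r^m+2ks^{-m-1}).\tag{15}$$

We have $r^m\le k^\theta$ and $ks^{-m-1}\le k^\theta$. Hence (15) is at most $\theta\log k+\log3$, which proves the claim for $k>\sqrt s$. If $k\le\sqrt s$, then $m=0$ and (15) is at most $2/\sqrt s$. The normalized value is then at most $3/\sqrt s\le3/\log s$. □

**Proof of Theorem 2.** Lemma 7 covers $\mathcal C$ with $\alpha>9/5$ and $\mathcal A$ with $\alpha\ge54/29$, even with $\varepsilon=0$. It remains to treat $\mathcal A$ with $3/2<\alpha<54/29$.

Under $P^2$, let $Y=Z$ be uniform and let $X$ be independent and uniform. Define

$$P=\pi P^1+\pi(1-\theta)P^2,\qquad\pi=\frac1{2-\theta}.$$

By convexity, both pairs containing $X$ have $\mathrm{MIC}_*\le\pi$. By convexity and Lemma 8, the pair $(Y,Z)$ has $\mathrm{MIC}_*\le\pi(\theta+3/\log s)+\pi(1-\theta)$. This pair is dependent, because it gives positive mass to the diagonal. Hence

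$$0<\mu\le\pi(1+3/\log s).\tag{16}$$

Use the equal-length grid of size $(r^m,N^m,N^m)$, where $m$ is the largest integer with $(rN^2)^m\le B(n)$. Then $a=\theta b$ and $b/L\to\alpha/(2+\theta)<1$.

Under $P^1$, either the $Y$-bin or the $Z$-bin determines the $X$-bin. Thus $h_{XY}=h_Y$, $h_{XZ}=h_Z$ and $h_{XYZ}=h_{YZ}$, which gives $J^1=a$ for large $n$. Under $P^2$, direct substitution gives $J^2=(a+b-L)_+$. Since $(1-\theta)(a+b-L)/a\to F_\alpha(\theta)$, Lemma 6 yields

$$\liminf T_n\ge\pi\,(1+F_\alpha(\theta))\quad\text{almost surely}.\tag{17}$$

Put $\theta_*=\sqrt{(2-\alpha)/(\alpha-1)}\in(0,1)$. The last inequality in (13) is an equality at $\theta_*$, so $1+F_\alpha(\theta_*)=\kappa_{\mathcal A}(\alpha)$. Take $r=\lceil s^{\theta_*/(1-\theta_*)}\rceil$. As $s\to\infty$, we have $\theta\to\theta_*$. By (16) and (17), a sufficiently large fixed $s$ proves the theorem. □

For example, at $\alpha=9/5$ and $r=s$, the pairwise coefficients are at most $2/3+2/\log s$, while $\liminf T_n\ge20/27$.

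## 5. Comparisons with Other Settings

### 5.1. Quadratic Budgets

The condition $B(n)=o(n^2)$ cannot be dropped from Theorem 1.

**Proposition 1.** *If $B(n)\ge\delta n^2$ for a fixed $\delta>0$, then $\liminf Q_n>0$ almost surely for every $P\in\mathcal A$, including those with $\mu=0$.*

**Proof.** Choose $0<p\le1/2$ with $8p^2<\delta$. Use one cut to separate the $m=\lfloor pn\rfloor$ smallest $X$-values. Isolate these observations on each other axis, using at most $2m+1$ bins. The grid is eventually within the budget. Either of the other two bins determines the $X$-bin on the sample, so the score is $H_2(m/n)/\log2$. It tends to $H_2(p)/\log2>0$. □

### 5.2. Other Numbers of Variables

Liu et al. [2] also propose extending QOTIC to more variables. The direct extension to $d$ variables replaces (1) by $\sum_{S\ne\varnothing}(-1)^{|S|+1}H(X_S)$ and keeps the normalization. Its tolerance of superlinear exponents is special to $d=3$.

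**Proposition 2.** *Let $d=2$ or $d\ge4$, and let $B(n)\ge n^\alpha$ with $\alpha>1$. For independent uniform variables, this coefficient has lower limit at least $1$ almost surely.*

**Proof.** Use $\lfloor n^{a_j}\rfloor$ equal-length bins on axis $j$, and put $a_S=\sum_{j\in S}a_j$. Lemma 2 applies to any deterministic finite partition, by identifying its parts with points on a line. Since $\sum_S(-1)^{|S|}a_S=0$, the sample information is almost surely

$$L\sum_S(-1)^{|S|}(a_S-1)_++O(1).$$

Take a small $\delta>0$. For $d=2$, choose $(a_1,a_2)=(\delta,1)$. For $d\ge4$, choose $a_1=a_2=a_3=\delta$. Make the other exponents equal, so that all exponents sum to $1+\delta$ for even $d$ and to $1+2\delta$ for odd $d$. For small $\delta$, the other exponents exceed $2\delta$ and the grid is within the budget.

For even $d$, only the full set contributes to the sum, giving $\delta$. For odd $d$, the full set contributes $-2\delta$, and three sets of size $d-1$ contribute $\delta$ each. In both cases the information is $\delta L+O(1)$, while the normalizer is $\delta L+o(1)$. □

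## 6. Conclusions and Future Works

For i.i.d. data with continuous marginals and intermediate budgets, Theorems 1 and 2 give the exact worst-case factor by which QOTIC asymptotically exceeds its strongest pairwise association. The factor leaves $1$ at exponent $3/2$ for arbitrary distributions and at $9/5$ for mixtures of curves and densities. These two worst cases coincide from $54/29$ onward and reach $3/2$ at the end of the range. For pairwise densities the factor stays at $1$. At quadratic budgets no finite factor exists.

The results have limitations. They are asymptotic, and they concern budgets above the exponent $0.75$ used in the experiments of [2]. The upper bounds apply to any search over the permitted grids, including the heuristic of [2]. The examples apply to every statistic between $T_n$ and $Q_n$, while convergence to $\mu$ is proved only for the exact maximum. It remains open to identify the limiting behavior of each individual singular distribution above its threshold, and to find the worst case for each prescribed value of $\mu$.
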